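# Coherence Is Necessary and Sufficient for Conditional Iterative Proportional Fitting in Finite Probabilistic Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract--** The conditional iterative proportional fitting procedure (CIPF-P) adjusts a distribution over the concepts of an ontology to given conditional probabilities. Convergence of the joint distribution says nothing about a constraint whose conditioning event is forced to probability zero by the other constraints. This paper settles that case for finitely many concepts, arbitrary logical axioms and any positive initial distribution. We prove that 1) all fitted conditional probabilities tend to their prescribed values if and only if the input is coherent in de Finetti's sense; 2) for coherent precise values strictly between 0 and 1, applied in a fixed cyclic order, the error after $k$ sweeps is $O(1/k)$, and this order is sharp unless a strictly positive solution exists; and 3) the same criterion holds for intervals and, with a damped step, for the values 0 and 1, where the error is $O(1/k)$ on average over sweeps $k$ to $2k$.

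**Index Terms--** Bayesian Networks, Coherence, Conditional Probability, IPFP, Ontology.

## I. INTRODUCTION AND MOTIVATION

A probabilistic ontology combines logical axioms with statements such as "a member of $B$ belongs to $A$ with probability $r$". Ding, Peng and Pan [1] translate such an ontology into a Bayesian network (BN) and fit its tables by a method derived from CIPF-P. They leave open when an input set specifies a distribution, how weakly consistent or inconsistent input should be treated, and how to handle constraints of the general form $P(A\mid B)$.

These questions meet at one difficulty. The axioms and some of the numbers may force a concept $B$ to have probability zero. A constraint conditioned on $B$ then holds vacuously in every solution, even if it contradicts another constraint on $B$. The fitting procedure never assigns $B$ probability exactly zero, so it keeps producing values for $P(A\mid B)$. Do these values approach the prescribed ones?

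We show that they do precisely when the input is coherent, and we determine the rate. Thus CIPF-P realizes the consistency notion of the coherence approach to probability without being told which events are null. The two notions involved are reviewed first.

### A. Conditional Iterative Proportional Fitting

Given a table $R(S\mid L)$, CIPF-P [2], [3] replaces the current distribution $Q$ by

$$Q'(X)=Q(X)\,\frac{R(S\mid L)}{Q(S\mid L)},\tag{1}$$

and it cycles through the given tables. When $L$ is empty this is the classical procedure IPFP [4], [5].

The usual convergence argument follows the divergence from a solution $P$ to the iterates. A step lowers this divergence by an amount proportional to the $P$-probability of its conditioning event. The argument therefore gives no information about conditioning events that are null in every solution.

### B. Coherence

A *full conditional probability* on a finite set assigns a distribution $P(\cdot\mid B)$ on $B$ to every nonempty event $B$, subject to the product rule. These objects are exactly the limits of the systems of conditional probabilities of strictly positive distributions [6].

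An assessment is *coherent* if some full conditional probability agrees with it. This is equivalent to de Finetti's condition that conditional bets admit no Dutch book [7]. For interval assessments the term g-coherence is used [8].

Section II defines the procedure and states the results. Section III proves convergence, and Section IV proves the rate for precise constraints. Section V gives consequences for reasoning. Section VI discusses related work and what remains open.

## II. ENCODING THE INPUT AND MAIN RESULTS

Let $\Omega$ be the finite set of truth assignments to the concepts that satisfy the axioms. Its elements are called *atoms*. Every Boolean description is a subset of $\Omega$. For a measure $P$ and a function $f$ we write $P(f)=\sum_xP(x)f(x)$.

### A. Constraints and Steps

**Definition 2.1 (Constraint)**

An input set consists of $m$ constraints $P(A_i\mid B_i)\ge l_i$, where $\emptyset\ne A_i\subseteq B_i\subseteq\Omega$ and $0<l_i\le1$. The *errors* of a positive distribution $Q$ are

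$$e_i(Q)=\big(l_i-Q(A_i\mid B_i)\big)^+,\qquad e(Q)=\max_i e_i(Q).$$

Put $f_i=1_{A_i}-l_i1_{B_i}$. A nonnegative measure $P$ *respects* constraint $i$ if $P(f_i)\ge0$. A *solution* is a distribution that respects all constraints.

An upper bound on $A$ is a lower bound on $B\setminus A$, so intervals are covered. A constraint with $A_i=\emptyset$ could never be met and is excluded.

**Definition 2.2 (Step and sweep)**

Let $q=Q(A_i\mid B_i)$. If $q\ge l_i$, the step $T_i$ leaves $Q$ unchanged. Otherwise put

$$q'=l_i\ \text{ if } l_i<1,\qquad q'=\frac1{2-q}\ \text{ if } l_i=1.$$

Then $T_i$ multiplies $Q$ by $q'/q$ on $A_i$ and by $(1-q')/(1-q)$ on $B_i\setminus A_i$. The *size* of the step is $\max_x|\log(T_iQ(x)/Q(x))|$.

A *sweep* applies every step once, in an order that may change between sweeps. We write $Q_k$ for the distribution after $k$ sweeps, starting from a positive $Q_0$.

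A step preserves positivity and the mass of $B_i$, and it changes nothing outside $B_i$. The damped rule for $l_i=1$ lets exceptions become negligible without deleting them.

A *precise* constraint $P(A\mid B)=r$, with $0<r<1$ and $\emptyset\ne A\subsetneq B$, is a pair of consecutive lower bounds. At most one of their two steps acts, and together they set $Q(A\mid B)=r$.

Update (1) with a positive table is a composition of such precise steps. Indeed, for each conditioning cell $B$, split into cells $A^1,A^2,\dots$, fit $P(A^1\mid B)$, then $P(A^2\mid B\setminus A^1)$, and so on. Zero entries in (1) delete atoms permanently and so act as further axioms.

### B. Kinds of Input Sets

**Definition 2.3 (Consistency)**

The input is *strongly consistent* if $e(Q)=0$ for some positive $Q$. It is *coherent* if the infimum of $e(Q)$ over positive $Q$ is zero.

For a set $J$ of constraints put $U_J=\bigcup_{i\in J}B_i$. We call $J$ a *conflict* if every nonnegative measure that respects all constraints in $J$ vanishes on $U_J$.

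By compactness and [6], this definition of coherence agrees with Subsection I.B.

### C. Main Theorems

Put $\Lambda=1+\log(1/\min_xQ_0(x))$. The letters $c,C$ denote positive constants that depend only on $\Omega$ and the constraints. They do not depend on $Q_0$, and they may change from line to line.

**Theorem 1.** *For every positive $Q_0$, we have $e(Q_k)\to0$ if and only if the input is coherent. More precisely:*

*(a) If the input is coherent, then $Q_k$ converges to a solution and*

$$\sum_{j\ge k}e(Q_j)^2\le\frac Ck\qquad\text{for all }k\ge C\Lambda.\tag{2}$$

*(b) If it is strongly consistent, then $e(Q_k)$ tends to zero geometrically. Otherwise $\limsup_k k\,e(Q_k)>0$.*

*(c) If it is not coherent, there is a largest conflict $J_\infty\neq\emptyset$, and $\max_{i\in J_\infty}e_i(Q_k)\ge c$ for all $k$. For each $i\notin J_\infty$, the errors found when step $i$ is applied have time average tending to zero.*

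By (2), the last error is $O(k^{-1/2})$, and the mean error over sweeps $k$ to $2k$ is $O(1/k)$. For the original procedure the second bound holds at every sweep.

**Theorem 2.** *Suppose that the input is coherent and consists of precise constraints with values in $(0,1)$, applied in a fixed cyclic order. Then $e(Q_k)\le C/k$ for all $k\ge C\Lambda$.*

### D. An Example

Let "Cat" be a subclass of "Feline", and "Feline" a subclass of "Carnivore". Give each of the three concepts probability $1/2$, and require

$$P(\text{Feline}\mid\text{Carnivore}\cap\neg\text{Cat})=r\in(0,1).$$

There are four atoms. Listed from the innermost outward, their probabilities in the only solution are $(1/2,0,0,1/2)$. The distributions $(1/2,\,r\eta,\,(1-r)\eta,\,1/2-\eta)$ with $\eta\to0$ show that the input is coherent.

The step for "Feline" rescales the two vanishing atoms by different factors, so it keeps disturbing the fourth constraint. Nevertheless, that constraint is met with error $O(1/k)$.

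Now add the fourth constraint again with a value $r'\ne r$. The solution is unchanged, but the input is no longer coherent.

## III. CONVERGENCE PROOF

The proof has two parts. Coherence forces one sweep to consist of very small steps. A separate argument, valid for every input, shows that the steps then stay small and decay. This second argument removes the constraints one at a time, each time choosing one whose conditioning event currently carries a large share of the mass.

### A. One Step

**Lemma 3.1.** *Let $\sigma$ be the size of $T_i$ at $Q$.*

*(i) We have $e_i(Q)\le2\sigma$. Also $\sigma\le Ce_i(Q)$ whenever $e_i(Q)\le c$.*

*(ii) If $P$ respects $i$, then $P(\log(T_iQ/Q))\ge c\,P(B_i)\min(\sigma,\sigma^2)$.*

*Proof.* Drop the index $i$, assume $q<l$, and put $e=l-q$. The size is

$$\max\Big(\log\frac lq,\ \log\frac{1-q}{1-l}\Big)\ \text{ if }l<1,\qquad \max\big(-\log(1-e^2),\ \log(1+e)\big)\ \text{ if }l=1.$$

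This gives (i).

The logarithm of the multiplier is positive on $A$ and negative on $B\setminus A$, and $P(A)\ge lP(B)$. Hence the left side of (ii) is at least $P(B)G$, where

$$G=l\log\frac lq+(1-l)\log\frac{1-l}{1-q}\ \text{ if }l<1,\qquad G=-\log(1-e^2)\ \text{ if }l=1.$$

In both cases $G/\min(\sigma,\sigma^2)$ is continuous and positive for $0<q<l$, with positive limits at both ends. □

Let $\sigma_{k,i}$ be the size of step $i$ in the sweep from $Q_k$ to $Q_{k+1}$, and let $\sigma_k=\max_i\sigma_{k,i}$.

A step of size $\sigma$ changes any conditional log-odds by at most $2\sigma$. It therefore changes any conditional probability by at most $\sigma/2$. Applying this and Lemma 3.1(i) along a sweep gives

$$e(Q_k),\,e(Q_{k+1})\le C\sigma_k,\qquad \sigma_k\le Ce(Q_k)\ \text{ if }e(Q_k)\le c.\tag{3}$$

In particular, there is a constant $C_0\ge1$ such that

$$\sigma_{k+1}\le C_0\sigma_k\quad\text{whenever }\sigma_k\le c.\tag{4}$$

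### B. Reaching Small Steps

**Lemma 3.2.** *There is a largest conflict $J_\infty$, and it is empty exactly when the input is coherent. If it is nonempty, then $\max_{i\in J_\infty}e_i(Q)\ge c$ for every positive $Q$.*

*For each $\eta>0$ there is $N$, independent of $Q_0$, such that*

$$\frac1K\sum_{k<K}\sigma_{k,i}\le\eta\qquad(i\notin J_\infty,\ K\ge N\Lambda).$$

*Proof.* First, we use the standard construction of layers [7], [9]. Let $J_0$ contain all constraints. If $J_\ell$ is not a conflict, choose a distribution $P_\ell$ that respects it and has $P_\ell(U_{J_\ell})>0$. Put

$$J_{\ell+1}=\{i\in J_\ell:P_\ell(B_i)=0\}.$$

The sets decrease strictly, so the process ends at a conflict $J_\infty$, possibly empty. A conflict contained in $J_\ell$ is also contained in $J_{\ell+1}$. Thus $J_\infty$ is the largest one.

Second, suppose that $J\ne\emptyset$ and that $\max_{i\in J}e_i$ tends to zero along some sequence of positive distributions. Condition them on $U_J$ and take a limit point. It respects $J$ and gives $U_J$ mass one, so $J$ is not a conflict. This proves the lower bound, and it shows that coherence implies $J_\infty=\emptyset$.

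Finally, consider $V_\ell(Q)=-P_\ell(\log Q)$. It is nonnegative and starts at a value at most $\Lambda$. Steps in $J_\ell$ lower it as in Lemma 3.1(ii). Any other step raises it by at most its size.

Let $\bar\sigma_i$ and $x_i$ be the averages of $\sigma_{k,i}$ and $\min(\sigma_{k,i},\sigma_{k,i}^2)$ over $k<K$. For $i\in J_\ell\setminus J_{\ell+1}$ we obtain

$$x_i\le C\Big(\frac\Lambda K+\sum_{j\notin J_\ell}\bar\sigma_j\Big),\qquad \bar\sigma_i\le x_i+\sqrt{x_i}.$$

Induction on $\ell$ gives the last assertion of the lemma. If $J_\infty=\emptyset$, that assertion and (3) give $\liminf_k e(Q_k)=0$, so the input is coherent. □

### C. Distance to a Subsystem

Fix a nonempty set $J$ of constraints and write $U=U_J$. Define

$$D(P\|Q)=\sum_{x\in U}\Big(P(x)\log\frac{P(x)}{Q(x)}-P(x)+Q(x)\Big).$$

Let $\Phi_J(Q)$ be the minimum of $D(P\|Q)$ over nonnegative measures $P$ on $U$ that respect $J$. These measures are not normalized, and zero is always allowed. Put

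$$b_J(Q)=\max_{i\in J}\big(-Q(f_i)\big)^+=\max_{i\in J}Q(B_i)e_i(Q).$$

In this subsection $\|\cdot\|_1$ is taken over $U$.

**Lemma 3.3.** *For every positive $Q$, the minimizer $P$ satisfies*

$$\Phi_J(Q)\le\|P-Q\|_1\le Cb_J(Q).$$

*Proof.* Put $v=P-Q$ and $I=\{i\in J:P(f_i)=0\}$. Let $\mathcal K$ be the closed cone of vectors $z$ such that every nonzero coordinate of $z$ has the same strict sign as the corresponding coordinate of $v$.

No nonzero $z\in\mathcal K$ can have $z(f_i)\le0$ for all $i\in I$. Otherwise, for small $t>0$, the measure $P-tz$ would respect $J$. Each changed coordinate would also move toward $Q$, which lowers $D$.

Compactness of the unit sphere in $\mathcal K$ now gives

$$\|z\|_1\le C\max_{i\in I}z(f_i)^+\qquad(z\in\mathcal K),$$

where an empty maximum is zero. There are finitely many pairs $(\mathcal K,I)$, so $C$ can be chosen independently of $Q$. Take $z=v$ and use $v(f_i)=-Q(f_i)$ for $i\in I$. This proves the second inequality.

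The function $t\mapsto D(tP\|Q)$ is minimal at $t=1$. Hence $P(\log(P/Q))=0$, and $\Phi_J(Q)=Q(U)-P(U)$. This proves the first. □

We treat the steps outside $J$ as a disturbance. For sweep $k$ put

$$s_k=Q_k(U),\qquad a_k=\frac1{s_k}\max_{i\in J}Q_k(B_i)\sigma_{k,i},\qquad \varepsilon_k(J)=\max_{i\notin J}\sigma_{k,i}.$$

The last quantity is zero when $J$ contains every constraint. It equals $\sigma_k$ when $J$ is empty.

**Lemma 3.4.** *There is $\delta_0\in(0,1)$, depending only on $\Omega$ and the constraints, with the following property. Suppose $\sigma_k\le\delta_0$, and write $\varepsilon_k=\varepsilon_k(J)$. Then the steps of sweep $k$ move a total mass at most $Cs_k(a_k+\varepsilon_k)$ on $U$, and*

$$b_J(Q_k)\le Cs_k(a_k+\varepsilon_k),\tag{5}$$

$$\Phi_J(Q_{k+1})\le\Phi_J(Q_k)-c\,s_ka_k^2+Cs_k\varepsilon_k^2.\tag{6}$$

*Proof.* Drop the index $k$ from $s,a,\varepsilon$. Take $\delta_0\le1/(2m)$, so that each atom's mass stays within a factor 2 of its initial value during the sweep. A step in $J$ then moves mass at most $Csa$. Any other step moves mass at most $Cs\varepsilon$ on $U$.

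When $i\in J$ is applied, $Q(B_i)e_i(Q)\le4sa$ by Lemma 3.1(i). This quantity equals $(-Q(f_i))^+$, which is 1-Lipschitz for $\|\cdot\|_1$. Thus $b_J(Q)\le Cs(a+\varepsilon)$ throughout the sweep, which includes (5). By Lemma 3.3, the current minimizer always satisfies

$$\|P-Q\|_1\le Cs(a+\varepsilon).\tag{7}$$

A step outside $J$ replaces $Q$ by $Q\exp(h)$ with $\|h\|_\infty\le\varepsilon$. Keeping the same $P$, we see that $\Phi_J$ rises by at most

$$\sum_{x\in U}\Big(Q(x)\big(\exp h(x)-1\big)-P(x)h(x)\Big)\le\|P-Q\|_1\varepsilon+Q(U)\varepsilon^2\le Cs(a+\varepsilon)\varepsilon.\tag{8}$$

A step $i\in J$ preserves $Q(U)$. By Lemma 3.1(ii), it lowers $\Phi_J$ by at least $cP(B_i)\sigma_{k,i}^2$. If $a\le\varepsilon$, these facts already give (6).

If $a>\varepsilon$, choose $i$ attaining the maximum in $a$. Then $Q_k(B_i)\ge sa/\delta_0$. For sufficiently small $\delta_0$, (7) implies $P(B_i)\ge Q_k(B_i)/4$ when this step is applied. The step therefore lowers $\Phi_J$ by at least

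$$c\,Q_k(B_i)\sigma_{k,i}^2=c\,\frac{(sa)^2}{Q_k(B_i)}\ge c\,sa^2.$$

The terms $Csa\varepsilon$ from (8) are bounded by half of this gain plus $Cs\varepsilon^2$. This proves (6). □

We also take $\delta_0$ small enough for (4) to apply.

### D. Small Steps Decay

Inequality (6) controls only constraints whose conditioning events carry a large share of $Q(U)$. Which constraints these are changes with time. The next proposition overcomes both problems.

A *window* is a set $[k_0,k_0+T)$ of $T$ consecutive sweeps. Its *second half* consists of its sweeps with $k\ge k_0+T/2$.

**Proposition 3.5.** *For each set $J$ of constraints there is a constant $\Gamma_J$, independent of $Q_0$, with the following property. If a window of length $T$ satisfies $\sigma_k\le\delta_0$ throughout and*

$$\sum_{k\text{ in the window}}\varepsilon_k(J)^2\le\frac1T,$$

*then the sum of $\sigma_k^2$ over its second half is at most $\Gamma_J/T$.*

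*Proof.* We use induction on $|J|$. For $J=\emptyset$, take $\Gamma_J=1$. Let $J\ne\emptyset$, number the window as $[0,T)$, and write $\varepsilon_k=\varepsilon_k(J)$.

*First, we bound the mass moved by $J$.* Only steps outside $J$ change $Q(U)$, and $\sum_k\varepsilon_k\le1$ by Cauchy–Schwarz. Hence all $s_k$ lie within a factor $\exp(m)$ of $s=s_0$.

Put $\phi_k=\Phi_J(Q_k)/s$. Lemma 3.3 and (5) give $\phi_k\le C(a_k+\varepsilon_k)$. Combining this with (6), we get constants $c_1,C_1$ such that

$$\phi_{k+1}\le\phi_k-c_1(a_k^2+\phi_k^2)+C_1\varepsilon_k^2.$$

The nonnegative sequence $\psi_k=\phi_k+C_1\sum_{k\le j<T}\varepsilon_j^2$ therefore satisfies

$$\psi_{k+1}\le\psi_k-c_1(a_k^2+\phi_k^2).\tag{9}$$

As long as $\psi_k\ge2C_1/T$, we have $\phi_k\ge\psi_k/2$. Then $1/\psi_{k+1}\ge1/\psi_k+c_1/4$, unless $\psi_{k+1}=0$. Consequently

$$\psi_k\le\max\Big(\frac{2C_1}T,\ \frac4{c_1k}\Big).$$

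Summing (9) from $\lceil T/4\rceil$ onward gives

$$\sum_{T/4\le k<T}a_k^2\le\frac CT.\tag{10}$$

*Second, we remove one constraint on a shorter window.* Let $\theta\le1/8$ be a small constant, and put $T'=\lfloor\theta T\rfloor$. If $T<2/\theta$, the proposition follows from $\sigma_k\le1$ by taking $\Gamma_J\ge4/\theta^2$. So assume $T'\ge2$.

Let $W$ be any window of length $T'$ inside $[T/4,T)$. By Lemma 3.4, (10) and Cauchy–Schwarz, the total mass moved on $U$ during $W$ is at most

$$Cs\sum_{k\in W}(a_k+\varepsilon_k)\le Cs\sqrt\theta.$$

At the start of $W$, some $i\in J$ has $Q(B_i)\ge s\exp(-m)/m$. For small $\theta$, at least half of this bound persists throughout $W$. Thus $\sigma_{k,i}\le Ca_k$ on $W$, and

$$\sum_{k\in W}\varepsilon_k(J\setminus\{i\})^2\le\frac{C_2}T,$$

where $C_2$ does not depend on $\theta$. If also $\theta\le1/C_2$, the right side is at most $1/T'$. The induction hypothesis then bounds the sum of $\sigma_k^2$ over the second half of $W$ by $\Gamma_{J\setminus\{i\}}/T'$.

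*Finally, we cover the original window.* The second halves of $O(1/\theta)$ such windows $W$ cover $[T/2,T)$. The removed constraint may differ between them. Adding their bounds proves the proposition with $\Gamma_J=C\theta^{-2}\max_{i\in J}\Gamma_{J\setminus\{i\}}$. □

### E. Proof of Theorem 1

Part (c) follows from Lemmas 3.2 and 3.1(i). In the rest of the proof, $J$ is the set of all constraints. Then $\varepsilon_k(J)=0$, and we write $\Gamma=\Gamma_J$.

*(a)* Choose an integer $T_0\ge2$ with $C_0\sqrt{\Gamma/T_0}\le\delta_0$. Lemma 3.2 provides $k_0\le C\Lambda$ with

$$\sigma_{k_0}\le\delta_0C_0^{-T_0}.$$

By (4), the $T_0$ sweeps starting at $k_0$ have sizes at most $\delta_0$.

Whenever $T_0$ consecutive sweeps have this property, Proposition 3.5 bounds the size of the last one by $\sqrt{\Gamma/T_0}$. By (4), the next sweep again has size at most $\delta_0$. Therefore $\sigma_k\le\delta_0$ for all $k\ge k_0$.

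Apply Proposition 3.5 to the windows $[k_0,k_0+2^r)$, $r\ge1$. Their second halves partition $[k_0+1,\infty)$. Summing a geometric series gives

$$\sum_{j\ge k}\sigma_j^2\le\frac{4\Gamma}k\qquad(k>2k_0).\tag{11}$$

Together with (3), this proves (2).

Let $Q^*$ be a limit point of $Q_k$. Since $Q_k(f_i)\ge-e(Q_k)$, it is a solution. By Lemma 3.1(ii), the Kullback–Leibler divergence $I(Q^*\|Q_k)$ is nonincreasing. It tends to zero along a subsequence, so $Q_k\to Q^*$.

*(b)* Suppose a positive solution $P$ exists. Then $P(\log Q_k)$ is nondecreasing, so all coordinates of $Q_k$ stay bounded away from zero. In this paragraph constants may depend on $Q_0$. The inequality $p\log(p/q)-p+q\le(p-q)^2/q$, Lemma 3.3 and (5) give $\Phi_J(Q_k)\le Ca_k^2$ for large $k$. By (6), $\Phi_J(Q_k)$ decreases geometrically and $a_k^2\le C\Phi_J(Q_k)$. Also $e(Q_k)\le C\sigma_k\le Ca_k$, which proves the first claim.

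Suppose no positive solution exists. Nonnegative measures respecting all constraints form a convex cone, so some atom $x$ has mass zero under all of them. This atom lies in $U_J$, since mass outside $U_J$ is unconstrained. Lemma 3.3 gives

$$Q_k(x)\le Ce(Q_k).$$

If $e(Q_k)=o(1/k)$, then $\sigma_k=o(1/k)$ by (3). Multiplying the step factors gives $Q_k(x)\ge k^{-o(1)}$, contradicting the last display. □

## IV. THE RATE FOR PRECISE CONSTRAINTS

In this section each precise constraint counts as one constraint with one step. Their number is again denoted by $m$, and $f_i=1_{A_i}-r_i1_{B_i}$. Step $t$ applies constraint $i(t)$, where $i(t)$ is cyclic with period $m$.

To pass from (11) to individual sweeps, we compare the process with itself one sweep later. The difference approximately follows a linear recursion.

### A. A Linear Estimate

**Lemma 4.1.** *Let $R$ be any positive distribution. Suppose that functions $v_t,h_t$ on $\Omega$ satisfy $v_0=0$ and*

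$$v_{t+1}=v_t-d_tf_{i(t)}+h_t,\qquad d_t=\frac{R(f_{i(t)}v_t)}{R(f_{i(t)}^2)}.$$

*Then, for every $L$ and with $C$ independent of $R$,*

$$\sum_{t<L}d_t^2\le C\sum_{t<L}\|h_t\|_\infty^2.$$

*Proof.* Put $\beta_i=R(B_i)$, so that $c\beta_i\le R(f_i^2)\le\beta_i$. Relabel the constraints so that $\beta_1\ge\dots\ge\beta_m$, without changing the order of application.

Fix $j$ and let $J=\{j,\dots,m\}$. Call step $t$ *inner* if $i(t)\in J$. Put $v_t'=v_t-d_tf_{i(t)}$ for an inner step, and $v_t'=v_t$ otherwise. Define

$$g_t=v_{t+1}-v_t',\qquad E=\sum_{t<L,\ \text{inner}}\beta_{i(t)}d_t^2,\qquad H=\sum_{t<L}\|g_t\|_\infty^2.$$

Let $\Pi$ be the orthogonal projection in $L^2(R)$ onto the span of $\{f_i:i\in J\}$. We first claim that

$$R(|\Pi v|)\le C\max_{i\in J}|R(f_iv)|.\tag{12}$$

The signed measure $\nu=R\cdot\Pi v$ minimizes $\sum_x\nu(x)^2/R(x)$ subject to $\nu(f_i)=R(f_iv)$ for $i\in J$. Hence no nonzero vector in its cone of signs annihilates all these $f_i$. The compactness argument of Lemma 3.3 gives (12).

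For $i\in J$, the quantity $R(f_iv)$ is zero initially, and it is zero at $v_t'$ whenever $i(t)=i$. An inner step $u$ changes it by at most $\beta_{i(u)}|d_u|$. Adding $g_u$ changes it by at most $\beta_j\|g_u\|_\infty$. Since each constraint recurs within $m$ steps, (12) yields

$$R(|\Pi v_t'|)\le C\sum_{\substack{t-m<u\le t\\u\ge0}}\Big(\beta_{i(u)}|d_u|\,1_{\{u\text{ inner}\}}+\beta_j\|g_u\|_\infty\Big).\tag{13}$$

An inner step lowers $R((\Pi v)^2)$ by $d_t^2R(f_{i(t)}^2)$. Adding $g_t$ raises it by at most

$$2R(|\Pi v_t'|)\,\|g_t\|_\infty+m\beta_j\|g_t\|_\infty^2,$$

because $R(U_J)\le m\beta_j$. Sum over $t$, and use (13), Cauchy–Schwarz and $\beta_i\le\beta_j$ for $i\in J$. This gives

$$cE\le C\sqrt{\beta_jEH}+C\beta_jH.$$

Thus $E\le C\beta_jH$, and so

$$\sum_{t<L,\ i(t)=j}d_t^2\le CH\le C\sum_{t<L}\|h_t\|_\infty^2+C\sum_{t<L,\ i(t)<j}d_t^2.$$

Induction on $j$ completes the proof. □

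### B. Proof of Theorem 2

Let $R_t$ be the distribution before step $t$, and let $\tau_t$ be the size of that step. Put $\omega_t=\max_{t\le u\le t+m}\tau_u$. By (11),

$$\sum_{t\ge N}\omega_t^2\le\frac CN\qquad(N\ge C\Lambda).\tag{14}$$

Fix a small constant $\theta>0$, and let $N$ be large enough for (14) and for $\theta N\ge m$. Choose any $t_0\ge N$, and put $L=\lceil\theta N\rceil$ and $R=R_{t_0}$. All $O(\cdot)$ terms below are uniform over atoms, with constants independent of $\theta$, $t_0$, $N$ and $Q_0$.

*First, we freeze the coefficients.* By (14) and Cauchy–Schwarz,

$$R_t/R=1+O(\sqrt\theta)\qquad(t_0\le t\le t_0+L+m).$$

Every constraint is applied within $m$ steps of $t_0$. Hence $R(A_i\mid B_i)=r_i+O(N^{-1/2})=r_i+O(\sqrt\theta)$.

Writing $i=i(t)$, the step has the exact form

$$R_{t+1}=R_t-R_t(f_i)\,\kappa_t,\qquad \kappa_t=R_t(\cdot\mid A_i)-R_t(\cdot\mid B_i\setminus A_i).$$

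The preceding estimates give, for $t_0\le t<t_0+L$,

$$\frac{\kappa_t}R=\frac{f_i+O(\sqrt\theta)}{R(f_i^2)},\qquad \frac{\kappa_{t+m}-\kappa_t}R=\frac{O(\omega_t)}{R(B_i)},\qquad R_{t+m}(f_i)=O(\omega_t)R(B_i).\tag{15}$$

*Second, we take differences.* Since $i(t+m)=i(t)$, the signed measures $\mu_t=R_{t+m}-R_t$ satisfy

$$\mu_{t+1}=\mu_t-\mu_t(f_i)\kappa_t-R_{t+m}(f_i)(\kappa_{t+m}-\kappa_t).$$

Put $\chi_t=(t-t_0)/L$ and $v_t=\chi_t\mu_t/R$. Then $v_{t_0}=0$. Using (15) and $\mu_{t+1}/R=O(\omega_t)$, we see that $v_t$ follows the recursion of Lemma 4.1 with

$$\|h_t\|_\infty\le C\Big(\sqrt\theta\,|d_t|+\chi_t\omega_t^2+\frac{\omega_t}L\Big).$$

Define

$$M=\max_{t_0\le t<t_0+L+m}\chi_t\tau_t.$$

As $\chi_t$ increases, $\chi_t\omega_t\le M$ for $t_0\le t<t_0+L$. Apply Lemma 4.1 and (14). For small $\theta$, the term containing $d_t$ can be absorbed on the left, giving

$$\sum_{t_0\le t<t_0+L}d_t^2\le\frac CN\Big(M^2+\frac1{L^2}\Big).\tag{16}$$

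*Finally, we sum the differences.* Put $z_t=R_t(f_{i(t)})/R(f_{i(t)}^2)$. By Lemma 3.1(i), $c\tau_t\le|z_t|\le C\tau_t$ on the range under consideration. We have $d_t=\chi_t(z_{t+m}-z_t)$, and therefore

$$\chi_{t+m}z_{t+m}-\chi_tz_t=d_t+\frac mLz_{t+m}.$$

Sum this identity along each residue class modulo $m$. In each class the initial value of $\chi$ is at most $m/L$. By (14), (16) and Cauchy–Schwarz,

$$M\le C\sum_{t_0\le t<t_0+L}|d_t|+\frac CL\sum_{t_0\le t<t_0+L+m}\tau_t\le C\sqrt{\frac LN}\,M+\frac C{\sqrt{LN}}.$$

For sufficiently small fixed $\theta$, the first term on the right is at most $M/2$. Hence $M\le C/(\sqrt\theta\,N)$. Since $\chi_t\ge1$ for $t\ge t_0+L$, the $m$ steps starting at $t_0+L$ all obey this bound.

For sweep $k$, take $N=\lfloor mk/2\rfloor$ and $t_0=mk-L$. With $\theta$ now fixed, we obtain $\sigma_k\le C/k$ for $k\ge C\Lambda$. Inequality (3) finishes the proof. □

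## V. REASONING

Throughout this section the input is coherent.

### A. Representation as a Bayesian Network

Let $Q_0$ be the distribution of a translated BN given that its control nodes are true [1], and let $\Omega$ be its support. Every iterate has the form $Q_0\prod_ig_i$, where the positive function $g_i$ is constant on $A_i$, on $B_i\setminus A_i$, and outside $B_i$.

Add one control node for each constraint, with probability $g_i/\max g_i$ of being true. The enlarged BN, conditioned on all its control nodes, represents the iterate. Its structure does not change during fitting, and each step requires one conditional query. This is the use of virtual evidence in [10].

Under the hypotheses of Theorem 2, this BN meets every constraint within $\delta$ after $O(\Lambda+1/\delta)$ sweeps. This includes constraints on concepts whose probability tends to zero.

### B. Concept Satisfiability and Overlap

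For every solution $P$, the sequence $P(\log Q_k)$ is nondecreasing. So $Q^*$ is positive on every atom that is positive in some solution. A description $E$ thus has positive limiting probability exactly when some solution gives it positive probability. In that case every overlap $Q_k(A\mid E)$ converges.

For any nonempty $E$, including a null one, take a limit point of $Q_k(A\mid E)$. Pass to a subsequence along which all conditional probabilities converge. By Theorem 1, their limit is a full conditional probability satisfying the input. Hence the computed overlap asymptotically obeys every bound that the input coherently entails.

## VI. CONCLUSION, RELATED WORK AND DISCUSSION

We have shown that coherence is the exact condition under which CIPF-P fits all its constraints in the limit. For precise values in $(0,1)$ and a fixed order there are three regimes. The error decays geometrically for strongly consistent input, has sharp order $1/k$ for the remaining coherent input, and stays bounded away from zero otherwise.

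The closest earlier work is the finite convergence theory of Csiszár [5] for IPFP and of Cramer [3] for conditional fitting. The divergence argument for $Q_k\to Q^*$ is taken from that theory. Rates are known for related procedures with fixed linear constraints or losses, including Sinkhorn's algorithm [11], AdaBoost [12], and general fitting and Bregman projection methods [13], [14]. An unconditional error bound controls $Q_k(f_i)$. Here it must be divided by $Q_k(B_i)$, which may vanish at an unknown rate. We know of no earlier convergence theorem for CIPF-P that covers this case.

Coherence itself can be decided by a sequence of linear programs [7]–[9], and closely related layered semantics underlie probabilistic description logics [15]. The layers in Lemma 3.2 come from that literature. They are used only in the proof, and the procedure never computes them.

Lemma 3.3 is an error bound of Hoffman's type [16]. Inequality (12) is a form of the bound on weighted projections due to Stewart [17] and Todd [18]. Induction on the number of constraints also appears in the analysis of Euclidean projections [19]. The cutoff and absorption in Section IV follow a standard pattern from parabolic regularity theory. The new ingredient is Proposition 3.5, whose bound is uniform in the relative masses of the conditioning events.

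A precise step is also known as Adams conditioning [20]. It generally differs from minimizing $I(P\|Q)$ over $P$, as the Judy Benjamin example shows [21]. We therefore do not claim that $Q^*$ is the $I$-projection of $Q_0$.

Our results concern CIPF-P, and they do not establish convergence of the table-based D-IPFP of [1]. The constants depend on the input set, so the theorems are not polynomial bounds in the size of the ontology. Two questions remain open here: whether Theorem 2 extends to intervals and to the values 0 and 1, and whether unconstrained queries conditioned on null events always have a single limit under a fixed order.
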